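# The Price of Stateless Clients in Distributed Variational Inequalities: Lower Bounds and Optimal Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Local training reduces the communication cost of distributed variational inequalities from $O(\kappa)$ to $O(\sqrt\kappa)$ rounds per digit of accuracy, using a control variate stored on every client. We determine whether this state is needed.

For quasi-strongly monotone, star-cocoercive operators, it is. A linear-span method with stateless clients that broadcasts $m$ vectors per round needs $\Omega(\kappa/m)$ rounds, even with unlimited local steps, uplink and server memory. A matching algorithm shows that the complexity is $\tilde\Theta(\kappa/m+\sqrt\kappa)$.

If cocoercivity holds between all pairs of points, the answer reverses. Stateless, randomly sampled clients attain the optimal $O(\sqrt\kappa\log\frac1\epsilon)$ rounds with polylogarithmically many vectors. They rebuild their control variates from a randomly thinned history of the server's iterates.

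## 1 Introduction

Federated minimax problems and multi-player games lead to the distributed variational inequality problem (VIP)
$$\text{find } x^*\in\mathbb R^d \text{ with } F(x^*)=0,\qquad F=\frac1n\sum_{i=1}^n f_i,\tag{1}$$
where client $i$ holds $f_i$. Suppose each $f_i$ is $\mu$-quasi-strongly monotone and $\ell$-star-cocoercive, and put $\kappa=\ell/\mu$. Distributed gradient descent-ascent (GDA) takes $O(\kappa\log\frac1\epsilon)$ rounds. Zhang, Choudhury, Stich and Loizou (2024) extended ProxSkip (Mishchenko et al., 2022) to this class and obtained $O(\sqrt\kappa\log\frac1\epsilon)$ rounds for arbitrarily heterogeneous data.

Their method uses two resources: local steps, and a control variate that each client keeps between rounds. The second is often unavailable. In cross-device learning, most clients take part at most once (Kairouz et al., 2021).

In convex minimization this costs no rounds, because the server can run Nesterov's method. VIPs offer no such substitute. For operators whose spectrum fills the disc with diameter $[\mu,\ell]$, momentum does not improve on GDA (Azizian et al., 2020). VIPs therefore raise a question that convex minimization does not:

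> *Does communication acceleration require the clients to remember anything?*

### 1.1 Main Contributions

- **State is necessary for structured non-monotone VIPs.** Under the assumptions of Zhang et al., a stateless linear-span method that broadcasts $m$ vectors needs $\Omega(\frac\kappa m\log\frac1\epsilon)$ rounds (Theorem 3.1). For constant $m$, local steps gain at most a constant factor over GDA.
- **The trade-off is tight.** A replayed version of ProxSkip matches the lower bounds for every $m$, up to one logarithm (Theorem 3.2).
- **State is unnecessary for cocoercive VIPs.** Here $O(\log^9(2\kappa))$ vectors give the optimal number of rounds up to an absolute constant (Theorem 4.1).
- **Client sampling.** The last method keeps its round complexity with sampled clients. The total number of clients it contacts can be bounded independently of $n$.

**Table 1.** Rounds needed for $\mathbb E\|x-x^*\|^2\le\epsilon$. The factor $\Lambda$ is the logarithm in (2).

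| Method | Assumption | Client state? | Broadcast vectors | Rounds |
|---|---|---|---|---|
| Distributed GDA | 2.2 | no | $1$ | $O(\kappa\Lambda)$ |
| ProxSkip-GDA-FL (Zhang et al.) | 2.2 | yes | $1$ | $O(\sqrt\kappa\Lambda)$ |
| **Lower bound** (Theorem 3.1) | 2.2 | no | $m$ | $\Omega(\kappa\Lambda/m)$ |
| **Replayed ProxSkip** (Theorem 3.2) | 2.2 | no | $m$ | $O(\kappa\Lambda^2/m+\sqrt\kappa\Lambda)$ |
| **Thinned replay** (Theorem 4.1) | 2.3 | no | $O(\log^9(2\kappa))$ | $O(\sqrt\kappa\Lambda)$ |

## 2 Technical Preliminaries

### 2.1 Stateless Methods

We use a linear-span model, as in Arjevani and Shamir (2015) and Beznosikov et al. (2020), but erase the clients' memory after each round. Methods start at $x_0=0$.

**Definition 2.1.** A round of a *stateless method of width $m$* has three steps.

1. The server broadcasts any scalars, and at most $m$ vectors from the span of all earlier replies.
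2. Client $i$ evaluates $f_i$ finitely many times. Each query lies in the span of the broadcast vectors and the values the client has obtained in this round.
3. The client replies with any number of vectors from that span.

The output lies in the span of all replies. All coefficients may be chosen adaptively and at random.

Local GDA, local extragradient and their versions with server momentum have constant width. The definition allows partial participation. It also covers personalized messages if the whole system keeps only $m$ vectors between rounds. It excludes keeping one vector per client on the server and returning it privately, which is client state stored elsewhere.

### 2.2 Main Assumptions

The first assumption is the deterministic case of the federated assumption of Zhang et al.

**Assumption 2.2.** Problem (1) has a solution $x^*$, and for all $i$ and $x$,
$$\langle f_i(x)-f_i(x^*),x-x^*\rangle\ge\max\Big\{\mu\|x-x^*\|^2,\ \tfrac1\ell\|f_i(x)-f_i(x^*)\|^2\Big\}.$$

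**Assumption 2.3.** Assumption 2.2 holds, and $\langle f_i(x)-f_i(y),x-y\rangle\ge\frac1\ell\|f_i(x)-f_i(y)\|^2$ for all $i,x,y$.

Let $H=(\mathbb R^d)^n$ with norm $\|u\|^2=\frac1n\sum_i\|u_i\|^2$. Write $\bar u=\frac1n\sum_iu_i$ and $f(u)=(f_i(u_i))_i$, and identify $x\in\mathbb R^d$ with $(x,\dots,x)$. Define $\sigma_*^2=\|f(x^*)\|^2$ and
$$V(x)=\|x-x^*\|^2+\frac{\|f(x)-f(x^*)\|^2}{\mu\ell},\qquad V_0=V(x_0),\qquad \Lambda=\Big\lceil\log_2\frac{V_0}\epsilon\Big\rceil .\tag{2}$$
Up to a constant, $V$ is the Lyapunov function of ProxSkip with control variates $f_i(x)$. It satisfies $V_0\le(1+\kappa)\|x_0-x^*\|^2$. We take $\epsilon<V_0$. The algorithms are given $\mu$ and $\ell$, and $V_0$ and $\sigma_*$ or upper bounds on them.

## 3 Structured Non-Monotone VIPs: State Is Necessary

### 3.1 Lower Bound

**Theorem 3.1.** Let $m,K\ge1$ be integers. Put
$$n=\lfloor\kappa/144\rfloor,\qquad T=\Big\lfloor \frac n{144(m+1)}\Big\rfloor,$$
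and suppose $T\ge1$. There is a finite-dimensional problem with $n$ clients, satisfying Assumption 2.2, on which every stateless method of width $m$ has
$$\|\hat x-x^*\|^2\ge4^{-K-1}V_0$$
after $KT$ rounds. Hence $\Omega(\kappa\Lambda/m)$ rounds are necessary once $\kappa/m$ and $V_0/\epsilon$ exceed absolute constants.

In the hard problem, each answer contains one coordinate of $x^*$ and a weak signal about the client's optimal control variate. A client needs more than $m+1$ different answers to recover this signal, and an $m$-dimensional broadcast triggers at most $m+1$. The server can deliver the signal directly to only $O(m)$ clients per round. Each of those then reveals only an $O(1/n)$ share of the solution.

**Scope of the bound.** The hard operators are discontinuous, which Assumption 2.2 permits. Against a fixed deterministic method they can be made $C^\infty$.

Some restriction on local computation is unavoidable. A client that could inspect $f_i$ at every point could reduce Assumption 2.2 to Assumption 2.3. Remark C.3 proves both claims.

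### 3.2 A Matching Upper Bound

**Algorithm 1 (Replayed ProxSkip).** Fix an integer $k\ge2$, and set $\gamma=1/\ell$ and $p=2/k$. Start from $x=x_0$ and $h=f(x_0)-F(x_0)$.

- *Round from $(x,h)$.* The server draws a geometric $N\ge1$ with mean $1/p$. Starting at $x$, client $i$ takes $N$ steps $y_i\leftarrow y_i-\gamma(f_i(y_i)-h_i)$. Then $x^+=\bar y$ and $h^+=h+\frac p\gamma(x^+-y)$.
- *Epoch.* Run $Q=\lceil4\kappa/k^2\rceil$ segments of $k$ rounds. Between segments, keep $x$ and reset $h$ to its value at the start of the epoch. Start the next epoch from the pair $(x^+,h)$ of a uniformly random round of this epoch.
- *Replay.* Clients do not store $h_i$. The server broadcasts $x_0$, $F(x_0)$, and the points $x$ and integers $N$ of the current segment and of the segment selected in each earlier epoch. Clients recompute $h_i$ from these.

**Theorem 3.2.** Under Assumption 2.2, Algorithm 1 achieves $\mathbb E\|x-x^*\|^2\le\epsilon$ with width $k\Lambda+2$ in at most $1+(4\kappa/k+k)\Lambda$ rounds. Consequently, every width $m\ge1$ admits a method with $O(\kappa\Lambda^2/m+\sqrt\kappa\Lambda)$ rounds.

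**Comparison with Literature.** For small $\epsilon$, linear-span methods need $\Omega(\sqrt\kappa\log\frac1\epsilon)$ rounds on strongly convex quadratics, even with client state (Arjevani and Shamir, 2015, Theorem 1). The stateless round complexity under Assumption 2.2 is therefore
$$\tilde\Theta\big(\kappa/m+\sqrt\kappa\big).$$
To match ProxSkip without client state, the server must broadcast about $\sqrt\kappa$ vectors per round. Up to logarithms, this is the entire history of the run.

## 4 Cocoercive VIPs: State Is Unnecessary

A *contact* is one participation of one client in one round.

**Theorem 4.1.** Under Assumption 2.3, a stateless method of width $O(\log^9(2\kappa))$ achieves $\mathbb E\|x-x^*\|^2\le\epsilon$ in $O(\sqrt\kappa\,\Lambda)$ expected rounds. The server stores $O(\log^9(2\kappa))$ vectors and uses only averages of replies. The expected number of contacts is at most
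$$\operatorname{polylog}(2\kappa)\cdot\min\Big\{(n+\sqrt{n\kappa})\Lambda,\ \ \kappa\Lambda+\frac{\sigma_*^2}{\mu^2\epsilon}\Big\}.$$

**Lifted operators.** Let $\tau=(\mu\ell)^{-1/2}$. The method simulates proximal steps for operators on $\mathbb R^d\times H$ of the form
$$M(x,u)=\big(\alpha x+c+\bar u,\ N(u)-x\big),\qquad N(u)=(\tau f)^{-1}(u)+\sum_l\alpha_l(u-a^l).\tag{3}$$
Here $c\in\mathbb R^d$, the $a^l\in H$ are *anchors*, $\alpha_l>0$, and $\alpha=\sum_l\alpha_l$. Each such $M$ is a maximal monotone operator plus a skew linear map, so it is maximal monotone.

Let $M_0$ be the case with $c=0$ and no anchors. It has the zero $z^*=(x^*,\tau f(x^*))$, so $u$ plays the role of the control variates.

**Logs.** The server describes $u$ and $N$ by a *log*, which any client can replay on its own operator. A log starts with a point $x$, meaning $u=\tau f(x)$. It continues with entries of two kinds.

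- A *marker* $\alpha_l$ makes the current $u$ a new anchor.
- A *record* $(w,\gamma,\sigma)$, with $w\in\mathbb R^d$ and $0<\gamma\le\sigma$, updates $u\leftarrow u+\gamma v$. Its *velocity* $v$ is the unique solution of $v\in w-N(u+\sigma v)$.

The *action* of a list of records is $\mathcal A=\sum\gamma\|v\|^2$. The next lemma lets the server shorten a log without consulting any client.

**Lemma 4.2 (Thinning).** Let a list of records lead from a given state to $u$, with action $\mathcal A$, and let $0<\Gamma<\Delta$. Independently, replace each record $(w,\gamma,\sigma)$ by $(w,\gamma+\Gamma,\sigma+\Delta)$ with probability $\gamma/(\gamma+\Gamma)$, and delete it otherwise. The new end state $\hat u$ and action $\hat{\mathcal A}$ satisfy
$$\mathbb E\|\hat u-u\|^2+(\Delta-\Gamma)\,\mathbb E\hat{\mathcal A}\le\Delta\mathcal A .$$

The action barely grows when $\Gamma\ll\Delta$, so thinning can be repeated on $O(\log\kappa)$ time scales. The lemma compares two trajectories, neither of which is at the solution. It therefore needs monotonicity between arbitrary points.

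**Comparison with Literature.** Theorem 4.1 attains the round complexity of ProxSkip-GDA-FL, which is optimal. Its first bound on contacts matches, up to logarithms, the complexity of Point-SAGA for convex finite sums (Defazio, 2016). That method stores $n$ vectors. The result is theoretical: the constants are large, and we have not optimized the exponent $9$.

# Supplementary Material

Appendix A discusses related work, and Appendix B collects lemmas. Appendices C, D and E prove the three theorems. Symbols introduced in an appendix are local to it.

## A Further Related Work

**Federated learning.** SCAFFOLD and ProxSkip use stored control variates (Karimireddy et al., 2020a; Mishchenko et al., 2022). Mime is stateless, and its gain over centralized methods relies on similar Hessians (Karimireddy et al., 2020b). Luo et al. (2026) and Novoselov et al. (2026) give recent complexity bounds for distributed saddle problems and VIPs. We know of no published trade-off between rounds and client state for VIPs.

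**Memory in optimization.** A fixed-point splitting that uses each of $n\ge2$ resolvents once per iteration must store $n-1$ vectors (Ryu, 2020; Malitsky and Tam, 2023). The method of Theorem 4.1 is not of this form, since it is non-stationary and uses each resolvent several times per round. Marsden et al. (2022) prove memory lower bounds in bits for sequential nonsmooth convex optimization.

**Techniques.** The chain of coordinates in Appendix C is the classical device of Nemirovski and Nesterov. Inequality (5) is a per-round form of the ProxSkip analysis.

Lemma 4.2 combines Maurey's sampling argument with a comparison of discretizations in the spirit of Crandall and Liggett (1971). Its repeated use follows the merge-and-reduce pattern of streaming sketches (Karnin et al., 2016). Appendix E also uses inexact proximal steps (Rockafellar, 1976), Picard iteration, and recursive difference estimators (Nguyen et al., 2017).

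## B Useful Lemmas

For a maximal monotone $M$, write $J_s=(I+sM)^{-1}$ and $|z|_s=\|z-J_sz\|/s$. The following facts are standard (Bauschke and Combettes, 2017, Chapter 23).

**Lemma B.1.**

1. $J_s$ and $I-J_s$ are nonexpansive, so $|z|_s\le|z'|_s+\|z-z'\|/s$. If $M$ is $\alpha$-strongly monotone, $J_s$ is $(1+\alpha s)^{-1}$-Lipschitz.
2. $|z|_s$ is nonincreasing in $s$, and $|z|_s\le\|v\|$ for $v\in M(z)$. Hence $|J_tz|_s\le|z|_t$ for all $s,t>0$.
3. The resolvent of $M+r$ is $J_s(\cdot-sr)$. Adding a constant $r$ thus changes $J_sz$ by at most $s\|r\|$ and $|z|_s$ by at most $\|r\|$.

**Lemma B.2.** Under Assumption 2.3, if $v\in M_0(w,u)$, then $\sqrt{V(w)}\le5\sqrt\kappa\|v\|$.

*Proof.* We have $u=\tau f(y)$ and $v=(\bar u,y-w)$ for some $y\in H$. Put $u^*=\tau f(x^*)$ and $A^2=\|y-x^*\|^2+\|u-u^*\|^2$. Since $u^*$ has mean zero,
$$\frac{A^2}{2\sqrt\kappa}\le\langle u-u^*,y-x^*\rangle=\langle v,(w,u)-z^*\rangle\le\|v\|(A+\|v\|).$$
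So $A\le(2\sqrt\kappa+1)\|v\|$. As $\tau f$ is $\sqrt\kappa$-Lipschitz, $\sqrt{V(w)}\le A+\sqrt{1+\kappa}\,\|y-w\|\le5\sqrt\kappa\|v\|$. ∎

**Proof of Lemma 4.2.** Consider one record. Let $e$ be the thinned state minus the original state just before it. Let $v$ be its original velocity, $\hat v$ the velocity it has if kept, and $q=\hat v-v$. Monotonicity of $N$ gives $\langle q,e+\sigma q+\Delta\hat v\rangle\le0$. Therefore
$$2\langle q,e\rangle\le-2\sigma\|q\|^2-\Delta(\|\hat v\|^2-\|v\|^2).$$

Given the earlier coins, the next difference $e^+$ has mean $e+\gamma q$ and variance $\gamma\Gamma\|\hat v\|^2$. Since $\gamma\le\sigma$,
$$\mathbb E\|e^+\|^2\le\|e\|^2+\Delta\gamma\|v\|^2-(\Delta-\Gamma)\gamma\|\hat v\|^2.$$
The record's expected contribution to $\hat{\mathcal A}$ is $\gamma\|\hat v\|^2$. Summing over the records proves the claim. ∎

## C Proof of Theorem 3.1

Rescale the operators so that $\mu=1/\ell=\kappa^{-1/2}$. Put $\theta=(m+1)^{-1/2}$ and $\eta=1/(4\sqrt n)$. The choices of $n$ and $T$ give
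$$\eta\ge3\mu,\qquad \frac\theta{12\sqrt T}\ge4\eta,\qquad 5mT+1\le\frac n4.\tag{4}$$
We write $P_E$ for the orthogonal projector onto a subspace $E$.

### C.1 One stage

Let $X=X'\oplus X''$ be an orthogonal sum. The space $X''$ has orthonormal basis $b_1,\dots,b_n$. The space $X'$ is the orthogonal sum of two parts:

- a space with orthonormal basis $e_t,c_{i,t},c'_{i,t}$, for $i\in[n]$ and $t\in[T]$;
- the span of unit vectors $a_1,\dots,a_n$ forming a regular simplex, so that $\sum_ia_i=0$ and $\sum_ia_ia_i^\top\preceq2I$.

Define
$$p_t=\frac1{\sqrt T}\sum_{s\le t}e_s,\qquad b=\frac1{\sqrt n}\sum_ib_i,\qquad \xi=p_T+b,\qquad g_i=-a_i-b_i+\frac b{\sqrt n}.$$
Then $\sum_ig_i=0$, $\langle g_i,\xi\rangle=0$ and $\|g_i\|^2\le\|\xi\|^2=2$. Next let
$$v_{i,t}=e_t+c_{i,t}+\theta a_i,\qquad v'_{i,t}=p_{t-1}+\eta c'_{i,t},\qquad U_{i,t}=\operatorname{span}(v_{i,t},v'_{i,t}).$$
These $2nT$ vectors are linearly independent, because each has its own coordinate $c_{i,t}$ or $c'_{i,t}$. Put $Y_t=\sum_{j\in[n],\,s\le t}U_{j,s}$, with $Y_0=\{0\}$.

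Call $y=y'+y''\in X'\oplus X''$ *admissible for $i$* if $y''$ has at most $n/4$ nonzero coordinates and $y'\in Y_{t-1}+U_{i,t}$ for some $t\in[T]$. The least such $t$ is its *level*.

For admissible $y$ of level $t$, put $E'=\operatorname{span}(y')+U_{i,t}$. Call $y$ *informed* if $\operatorname{dist}(a_i,E')<1/2$. Set
$$E''=\begin{cases}\operatorname{span}(y'',b_i)&\text{if $y$ is informed or }\langle y'',b_i\rangle\ne0,\\ \operatorname{span}(y'')&\text{otherwise,}\end{cases}\qquad E_i(y)=E'\oplus E''.$$

Client $i$'s query $y$ will be answered inside $E_i(y)$. The first lemma supplies the margin needed for Assumption 2.2. The second shows that such answers reveal little.

**Lemma C.1.** If $y$ is admissible for $i$ and $E=E_i(y)$, then $\langle(I-P_E)g_i,(I-P_E)\xi\rangle\ge\eta$.

*Proof.* Since $\langle g_i,\xi\rangle=0$, the left side equals
$$-\langle g_i,P_E\xi\rangle=\langle a_i,P_{E'}p_T\rangle+\langle b_i,P_{E''}b\rangle-\|P_{E''}b\|^2/\sqrt n.$$
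The space $E''$ is supported on at most $n/2$ coordinates, so the last term is at least $-2\eta$. The middle term is $4\eta$ if $b_i\in E''$, and $0$ otherwise.

For the first term, write $y'=q+u$ with $q\in Y_{t-1}$ and $u\in U_{i,t}$. The space $G=\operatorname{span}(q,v'_{i,t})$ is orthogonal to $e_t$ and $c_{i,t}$. So $E'$ is the orthogonal sum of $G$ and the line through
$$v^\perp=e_t+c_{i,t}+\theta(I-P_G)a_i .$$
It follows that $P_{E'}e_t=v^\perp/\|v^\perp\|^2$, where $\|v^\perp\|^2\le3$ and $\langle a_i,v^\perp\rangle=\theta\operatorname{dist}(a_i,G)^2$.

Moreover, $P_{E'}e_s=0$ for $s>t$. Also $P_{E'}p_{t-1}=v'_{i,t}-\eta P_{E'}c'_{i,t}$, with $v'_{i,t}\perp a_i$. Since $G\subset E'$,
$$\langle a_i,P_{E'}p_T\rangle\ge\frac{\theta\operatorname{dist}(a_i,E')^2}{3\sqrt T}-\eta.$$

If $y$ is informed, the three terms sum to at least $-\eta+4\eta-2\eta$. Otherwise, by (4), they sum to at least $3\eta+0-2\eta$. ∎

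For $I\subset[n]$, let $B_I=\operatorname{span}(b_j:j\in I)$.

**Lemma C.2.** Consider a round in $X$ in which each admissible query $y$ of client $i$ is answered by a vector in $E_i(y)$. Suppose the $m$ broadcast vectors lie in $Y_{r-1}\oplus B_I$, with $r\le T$ and $|I|\le5mT$. Then all queries are admissible. All replies lie in $Y_r\oplus B_{I'}$ for some $I'\supset I$ with $|I'|\le|I|+5m$.

*Proof.* By induction on its queries, client $i$ stays in $(Y_{r-1}+U_{i,r})\oplus B_{I\cup\{i\}}$. All points of this space are admissible by (4). A client $i\notin I$ obtains a nonzero $b_i$-coordinate only after an informed query. It remains to show that at most $5m$ clients make one.

Let $W$ be the span of the $X'$-components of the broadcast vectors. For $w\in W$, let $\operatorname{top}(w)=\min\{t:w\in Y_t\}$, and put
$$S=\{\operatorname{top}(w)+1:w\in W\}.$$
Nonzero vectors with distinct tops are independent, so $|S|\le m+1$.

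*Step 1: most clients trigger only levels in $S$.* Call $i$ *targeted* if some nonzero $w\in W$ lies in $Y_{t-1}+U_{i,t}$ with $t=\operatorname{top}(w)$. Witnesses for distinct clients are independent, since their top components lie in different spaces $U_{i,t}$. So at most $m$ clients are targeted.

Let $i$ be untargeted, and put $C_i=W+\sum_{t\in S}U_{i,t}$. Take $y'=w+\sum_{t\in S}u_t\in C_i$, and let $t_0=\operatorname{top}(w)+1$.

- If $u_t\neq0$ for some $t>t_0$, the level is the largest such $t$.
- Otherwise the level is $t_0$. This is clear if $w=0$. If $w\neq0$, then $w$ has a nonzero component in some $U_{j,t_0-1}$ with $j\ne i$, and so does $y'$.

In both cases the level lies in $S$, so $E'\subset C_i$. By induction, $E'\subset C_i$ for every query of client $i$.

*Step 2: for most clients, $C_i$ is far from $a_i$.* Let $\Pi$ project onto the span of all $a_j$ and $c_{j,t}$. Let $P_i$ project onto $\operatorname{span}(a_i,c_{i,1},\dots,c_{i,T})$. Since $\sum_iP_i\preceq2I$, we have $\sum_i\operatorname{tr}(P_iP_{\Pi W})\le2m$. Thus all but at most $4m$ clients have trace at most $1/2$. For these clients,
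$$\|P_iw\|\le\|(I-P_i)w\|\qquad\text{for all }w\in\Pi W.$$

Take such a client. Every element of $\Pi C_i$ has the form $w+u$, with $w\in\Pi W$ and $u\in\operatorname{span}(c_{i,t}+\theta a_i:t\in S)$. The vector $\psi=a_i-\theta\sum_{t\in S}c_{i,t}$ satisfies $\psi\perp u$, $\langle\psi,a_i\rangle=1$ and $\|\psi\|^2\le2$. Hence $\|a_i-u\|^2\ge1/2$, and
$$\|a_i-u-w\|^2\ge\|a_i-u-P_iw\|^2+\|P_iw\|^2\ge\tfrac12\|a_i-u\|^2\ge\tfrac14.$$
Since $\Pi a_i=a_i$, we get $\operatorname{dist}(a_i,C_i)\ge1/2$. If the client is also untargeted, none of its queries is informed. ∎

### C.2 The operators

Take $\mathbb R^d=X^{K+1}$, with copies indexed by $k=0,\dots,K$. Put $x^*=(2^{-k}\xi)_k$ and $g_i^*=(2^{-k}g_i)_k$.

Given $y=(y_k)_k$, let $k$ be the least index such that $y_k$ is admissible for $i$ and $y_l=0$ for all $l>k$. Set $E=X^k\oplus E_i(y_k)\oplus\{0\}$. If there is no such index, set $E=\mathbb R^d$. Define
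$$f_i(y)=P_E(g_i^*+y-x^*).$$

*Assumption 2.2 holds.* The last component of $x^*$ is nonzero and inadmissible, so $f_i(x^*)=g_i^*$ and $F(x^*)=0$. For any $y$, put $Q=I-P_E$ and $q=P_E(y-x^*)$. Since $y\in E$,
$$y-x^*=q-Qx^*,\qquad f_i(y)-g_i^*=q-Qg_i^*.$$
The inner product of these vectors is $\|q\|^2+\langle Qg_i^*,Qx^*\rangle$. If $Q=0$, the assumption follows from $\mu=1/\ell\le1$.

Otherwise, Lemma C.1 and $\langle g_i,\xi\rangle=0$ give $\langle Qg_i^*,Qx^*\rangle\ge4^{-k}\eta\ge3\mu4^{-k}$. Both $\|Qx^*\|^2$ and $\|Qg_i^*\|^2$ are at most $\frac83\,4^{-k}$. So both inequalities of Assumption 2.2 hold strictly.

*Progress is slow.* Suppose all replies so far vanish on copies $k,\dots,K$. Consider a query that vanishes beyond copy $k$ and has admissible $y_k$. Its answer also vanishes beyond copy $k$, and has its $k$-th component in $E_i(y_k)$.

Apply Lemma C.2 to the $k$-th components for $r=1,\dots,T$, starting from $I=\emptyset$. During these $T$ rounds, every query is of the kind just described. All replies therefore vanish beyond copy $k$.

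By induction on $k$, the output after $KT$ rounds vanishes on copy $K$. Hence $\|\hat x-x^*\|^2\ge2\cdot4^{-K}$. Finally, $\|f_i(0)-g_i^*\|^2\le\|x^*\|^2+\|g_i^*\|^2$, so $V_0\le3\|x^*\|^2\le8$. This proves Theorem 3.1. ∎

**Remark C.3.** (a) A deterministic method makes finitely many queries in $KT$ rounds, and Assumption 2.2 holds strictly at each. Its constraints are convex in the value $f_i(y)$. Blending the observed values with $y\mapsto g_i^*+y-x^*$ by small bump functions gives $C^\infty$ operators with the same transcript.

(b) Under Assumption 2.2, the map $G_i=I-f_i/\ell$ satisfies $\|G_ix-G_ix^*\|\le\rho\|x-x^*\|$ for all $x$, with $\rho=\sqrt{1-1/\kappa}$. Consider the set of all points that have this property in place of $x^*$. It depends only on $f_i$, and $G_i$ is $\rho$-Lipschitz on it. Let $\tilde G_i$ be a $\rho$-Lipschitz extension from this set, given by Kirszbraun's theorem. The operators $\ell(I-\tilde G_i)$ satisfy Assumption 2.3 with constants $(\mu/2,2\ell)$ and the same solution.

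## D Proof of Theorem 3.2

Consider one round, with norms taken in $H$. Put $\lambda=\gamma/p$ and $\delta=h-f(x^*)$. The vector $\delta$ has mean zero. Let $e_t$ be the vector of local iterates after $t$ steps, minus $x^*$.

By Assumption 2.2, $\|e_{t+1}-\gamma\delta\|^2\le(1-\gamma\mu)\|e_t\|^2$. In particular, $\|e_t\|$ grows at most linearly. Since $N$ is geometric,
$$(1+\gamma\mu)\,\mathbb E\|e_N-\gamma\delta\|^2\le\mathbb E\|e_{N-1}\|^2=p\|e_0\|^2+(1-p)\mathbb E\|e_N\|^2.$$
Expanding and dividing by $p$ gives
$$\mathbb E\big[\|e_N-\lambda\delta\|^2+\lambda\mu\|e_N-\gamma\delta\|^2\big]+\lambda\gamma\|\delta\|^2\le\|e_0\|^2+\lambda^2\|\delta\|^2.$$

The decomposition $e_N-\lambda\delta=(x^+-x^*)-\lambda\delta^+$ is orthogonal, and $e_N-\gamma\delta$ has mean $x^+-x^*$. Put $\Psi(x,h)=\|x-x^*\|^2+\|h-f(x^*)\|^2/(\mu\ell)$. Then
$$\mathbb E\big[\|x^+-x^*\|^2+\lambda^2\|\delta^+\|^2+\lambda\mu\Psi(x^+,h)\big]\le\|x-x^*\|^2+\lambda^2\|\delta\|^2.\tag{5}$$

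Sum (5) over an epoch that starts at $(x,h)$. Since $\lambda=k/(2\ell)$, the pair selected for the next epoch has expected $\Psi$ at most
$$\frac{\|x-x^*\|^2+Q\lambda^2\|\delta\|^2}{\lambda\mu kQ}\le\frac12\Psi(x,h).$$
Initially $\Psi\le V_0$, so $\Lambda$ epochs suffice. Each has at most $4\kappa/k+k$ rounds and adds at most $k$ vectors to the broadcast. One further round computes $F(x_0)$.

For $m\ge4\Lambda$, take $k=\min\{\lfloor(m-2)/\Lambda\rfloor,\lceil2\sqrt\kappa\rceil\}$. For $m<4\Lambda$, distributed GDA meets the stated bound. ∎

## E Proof of Theorem 4.1

### E.1 The algorithm

Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Let $S=50\sqrt\kappa$ and $L=\lceil\log_2S\rceil+3$. Let $k\ge10$ be the least integer with $2^k\ge4000L^3k^2$, so $k=O(\log L)$. Set
$$\delta=2^{-k},\qquad\beta=\frac1{30Lk^2},\qquad\lambda=1+\frac1L,\qquad t_j=\frac{2^jk}4,\qquad s_j=\beta t_j.$$

**Local computation.** To replay a record, client $i$ solves
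$$y+\vartheta f_i(y)=w+u_i/\sigma+\sum_l\alpha_la^l_i,\qquad\vartheta=\tau(1/\sigma+\alpha),$$
and sets $u_i+\sigma v_i=\tau f_i(y)$. Since $I-f_i/\ell$ is nonexpansive, GDA on this equation with step $1/(1+\vartheta\ell)$ contracts by $\vartheta\ell/(1+\vartheta\ell)$. It respects Definition 2.1.

The new state is nonexpansive in the old state and anchors, measured in the maximum of their norms. Local errors therefore only add up along a log. Finitely many steps give replies of any prescribed accuracy $\zeta>0$. In the analysis, $u$ always denotes the exact replay.

**Polls.** The server *holds* $(M,z)$, with $z=(x,u)$, if it has a log for $N$ and $u$ and knows $x$ and $c+\bar u$. Appending the marker $1/s$ then makes it hold $(M+(\cdot-z)/s,\,z)$.

Suppose further records lead from $u$ to $u'$. A *$t$-poll* is a round that averages $u_i'-u_i$ over $\lceil t^2\delta^{-6}\rceil$ independent uniform clients, or over all $n$ clients if that is fewer. Its error $r$ satisfies
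$$\|r\|_2\le\delta^3\|u'-u\|_2/t+\zeta.\tag{6}$$
After the poll, the server holds $(M^r,(x',u'))$ for any known $x'$, where $M^r=M+(r,0)$.

Each procedure below takes a held pair $(M,z)$ and polls relative to this input. Flow appends records to the log and returns a point. Prox leaves the log unchanged and returns a vector in $\mathbb R^d$.

**Picard$(h,q)$.** Set $w_0=\dots=w_q=x$. Repeat $3k+1$ times:

1. Let $u_1,\dots,u_q\in H$ be the states produced by the records $(w_l,h,h)$, $l=1,\dots,q$. Poll them all in one $t_0$-poll, with errors $r_l$.
2. For $l=1,\dots,q$, set $w_l\leftarrow\big(w_{l-1}-h(c+\bar u_l+r_l)\big)/(1+\alpha h)$.

**Flow$_0$.** Run Picard$(1/4,k)$ and append the final $k$ records. Return $w_k$ with their end state.

**Flow$_j$, for $j\ge1$.**

1. Compute $w=\mathrm{Prox}_{s_j,k+3}(M,z)$ and append $(w,s_j,s_j)$. Let $z_0$ consist of $w$ and the new state.
2. For $i=1,2$, make a $t_j$-poll of $z_{i-1}$ and set $z_i=\mathrm{Flow}_{j-1}(M^r,z_{i-1})$.
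3. Thin the records appended in steps 1 and 2, with $\Delta=\delta^2t_j$ and $\Gamma=\Delta/(L+1)$. Return the first component of $z_2$ with the new end state.

**Prox$_{s,K}$, for $s\le S$ and $3\le K\le k+3$.** If $s\le1/4$, return $w_1$ from Picard$(s,1)$. Otherwise, let $j$ be least with $t_j\ge4s$, and proceed as follows.

1. Append the marker $1/s$. Put $\tilde M=M+(\cdot-z)/s$ and $z_0=z$.
2. For $i=1,\dots,K$, make a $t_j$-poll of $z_{i-1}$ and set $z_i=\mathrm{Flow}_j(\tilde M^r,z_{i-1})$.
3. Make a $t_j$-poll of $z_K$ and compute $w=\mathrm{Prox}_{s/2,K}(\tilde M^r,z_K)$. Restore the input log and return $w$.

In Prox we have $t_j\le\max\{8s,t_0\}\le ks$, $s_j\le s/2$ and $j<L$. Since $k\beta<1$, nested Flow calls have strictly decreasing indices. Nested Prox calls at least halve $s$. The recursion therefore terminates, and at most $2L+1$ calls of Flow and Prox are active at once.

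### E.2 Accuracy

Flow$_j$ approximates the map $\Phi_j$ defined by $\Phi_0=J_{1/4}^k$ and $\Phi_j=\Phi_{j-1}^2J_{s_j}$. This is a composition of resolvents whose steps sum to $(1+j\beta)t_j\in[t_j,2t_j]$. For $j<L$, put
$$\omega_j=12(j+1)\lambda^j\delta\le\frac\beta{4L},\qquad A_j=\lambda^{3j}(2+j\beta)\le64.$$
The *depth* $\pi\le L$ of a call is the largest number of nested Prox calls with $s>1/4$ within it, itself included.

**Lemma E.1.** Consider a call of depth $\pi$ with possibly random input $(M,z)$, and a number $\nu$ with $\zeta\le\delta^{3+2\pi}\nu$.

(a) If $\||z|_{s_j}\|_2\le\nu$, then Flow$_j$ returns $z^+$ with $\|z^+-\Phi_jz\|_2\le\omega_jt_j\nu$. Its records have $\mathbb E\mathcal A\le A_jt_j\nu^2$.

(b) If $\||z|_s\|_2\le\nu$, then Prox$_{s,K}$ returns the first component of $J_s(z+e)$, for some random $e$ with $\|e\|_2\le2^{3-K}s\nu$.

*Proof.* We use induction on the call tree. Below, Flow passes values at least $\nu$ to its subcalls, and Prox passes values at least $2^{-K}\nu\ge\delta^2\nu$. The subcalls therefore inherit the condition on $\zeta$.

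*Base cases.* Here $h\le1/4$, and $\||z|_h\|_2\le\nu$. For Flow$_0$ this uses $s_0\le1/4$ and Lemma B.1. Let $(x_l^\circ,u_l^\circ)=J_h^lz$. Consecutive points differ by at most $h|z|_h$.

Put $\rho=\max_{1\le l\le q}2^{-l}\|w_l-x_l^\circ\|_2$, so initially $\rho\le h\nu$. Nonexpansiveness of $(I+hN)^{-1}$ and (6) give
$$\|u_l-u_l^\circ\|_2\le h\sum_{i\le l}2^i\rho\le2^l\rho/2,\qquad\|r_l\|_2\le\delta^32^l(\rho/2+\nu).$$
The update of $w_l$ sums these errors with weight at most $h$, so $\rho^+\le\rho/2+2h\delta^3\nu$. From round $3k$ on, $\rho\le5h\delta^3\nu$.

For Flow$_0$, every point $(w_l,u_l)$ is then within $8h\delta^2\nu$ of $J_h^lz$ in $\|\cdot\|_2$. Every velocity has $\|v\|_2\le(1+16\delta^2)\nu$. This proves (a) for $j=0$.

For Prox with $s=h$, let the last round change $w_1$ to $w_1^+$. By (3), $(w_1^+,u_1)=J_h(z+e)$ with $e=h(-r_1,\,w_1-w_1^+)$. We have $\|e\|_2\le8h\delta^3\nu$, which proves (b).

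*Flow$_j$ for $j\ge1$.* Let $y_0=J_{s_j}z$ and $y_i=\Phi_{j-1}y_{i-1}$, and put $E_i=\|z_i-y_i\|_2/\nu$. By Lemma B.1, $|y_i|_s\le|z|_{s_j}$ for all $s$, and $\|y_i-z\|\le2t_j|z|_{s_j}$.

By (b), $w$ is the first component of $J_{s_j}(z+e)$, with $\|e\|_2\le\delta s_j\nu$. The second component is $(I+s_jN)^{-1}(u+e_u+s_jw)$, where $e_u$ is the $H$-component of $e$. It is within $\|e\|$ of the replayed state. Hence $E_0\le2\delta s_j$, and the first record has $\|v\|_2\le\lambda\nu$.

Suppose $E_{i-1}\le\omega_jt_j$, which implies $E_{i-1}\le s_{j-1}/(2L)$. By (6), the poll error satisfies $\|r\|_2\le4\delta^3\nu\le\delta\nu$. For the operator $M^r$, Lemma B.1 gives
$$\||z_{i-1}|_{s_{j-1}}\|_2\le\big(1+\tfrac1{2L}+\delta\big)\nu\le\lambda\nu.$$
Apply (a) with $\lambda\nu$. The shift $r$ moves $\Phi_{j-1}$ by at most $2t_{j-1}\|r\|$, so
$$E_i\le E_{i-1}+(\lambda\omega_{j-1}+2\delta)t_{j-1}.$$
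This verifies the supposition for both $i$, and gives $E_2\le(\lambda\omega_{j-1}+4\delta)t_j$.

Before thinning, the expected action is at most $\lambda^2(\beta+A_{j-1})t_j\nu^2\le64t_j\nu^2$. The appended list contains no marker, so Lemma 4.2 applies. Thinning adds an error of at most $8\delta t_j\nu$ and multiplies the expected action by at most $\lambda$. Part (a) follows from $\lambda\omega_{j-1}+12\delta\le\omega_j$ and $\lambda^3(A_{j-1}+\beta)\le A_j$.

*Prox$_{s,K}$ for $s>1/4$.* The operator $\tilde M$ is $(1/s)$-strongly monotone and has the zero $p=J_sz$. Its map $\Phi_j$ fixes $p$ and contracts by $(1+t_j/s)^{-1}\le1/5$. We claim that
$$\|z_i-p\|_2\le D_i:=2^{-i}s\nu.$$

This holds for $i=0$. If it holds for some $i\le K$, then (6) gives $\|r\|_2\le2\delta^3\nu\le D_i/(20t_j)$. For the operator $\tilde M^r$ and every $\sigma\le t_j$, it follows that
$$\||z_i|_\sigma\|_2\le2D_i/\sigma.\tag{7}$$
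For $i<K$, apply (a) with $2D_i/s_j$ to get
$$\|z_{i+1}-p\|_2\le\frac{D_i}5+2t_j\|r\|_2+\frac{2\omega_jD_i}\beta\le\Big(\frac15+\frac1{10}+\frac1{2L}\Big)D_i\le D_{i+1}.$$

For the final call, use (7) with $\sigma=s/2$ and apply (b). By Lemma B.1, the output is the first component of $z'=(I+\frac s2\tilde M)^{-1}y$, where
$$y=z_K+e'-\tfrac s2(r,0),\qquad\|e'\|_2\le2D_K.$$
Thus $\|y-p\|_2\le4D_K$. Put $e=2(y-z')$. Then $e\in s\tilde M(z')=sM(z')+z'-z$, so $z'=J_s(z+e)$. Since $\|y-z'\|\le\|y-p\|$, we get $\|e\|_2\le8D_K$, which is (b). ∎

### E.3 Cost of Prox$_{S,4}$

**Rounds.** Let $B_j$ and $R(s,K)$ count the rounds of Flow$_j$ and Prox$_{s,K}$. We claim that
$$B_j+5k\le(36+4j/L)\,t_j\le40t_j,\qquad R(s,K)\le4k+80Kks.$$
The base cases use at most $4k$ rounds, so they satisfy these bounds. For Prox, the induction step is $R(s,K)\le40Kt_j+R(s/2,K)$ with $t_j\le ks$. For Flow, it is $B_j=2B_{j-1}+2+R(s_j,k+3)$ with $R(s_j,k+3)\le4k+4t_j/L$.

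Now unroll the recursion for Prox, using $t_j\le\max\{8s,t_0\}$. This gives $R(S,4)=O(S+kL)=O(\sqrt\kappa)$.

**Width and memory.** Thinning preserves the expected total weight $\sum\gamma$, which is at most $2t_j$ for Flow$_j$. For $j\ge1$, every surviving record has weight at least $\delta^2t_j/(L+1)$. So each returned list has expected length at most $m_0=2(L+1)\delta^{-2}$.

Records survive independently. By the Chernoff bound, a list exceeds length $6m_0$ with probability at most $2^{-6m_0}$. There are at most $R(S,4)$ lists, so with probability at least $1/2$ none does.

If one does, the server reruns Prox$_{S,4}$ with fresh randomness. This event depends only on the thinning coins. Rerunning therefore at most doubles the expected costs and $\mathbb E\|e\|^2$. Lemma E.1(b) with $K=4$ then gives
$$\|e\|_2\le S\nu.\tag{8}$$

Each active call holds $O(k)$ vectors and $O(k)$ lists. The width and memory are $O(Lkm_0)=O(L^8k^5)=O(L^9)$.

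**Contacts.** A call whose own polls have parameter $t$ makes $O(k)$ of them. Including its subcalls, it lasts at least $t$ rounds. At most $2L+1$ calls are active at once, so the sum of $t$ over all calls is $O(LS)$.

Since $t\le8S$, a $t$-poll contacts $O(\delta^{-6}t\min\{\sqrt n,S\})$ clients. The total is $\operatorname{polylog}(2\kappa)\cdot\min\{\sqrt{n\kappa},\kappa\}$.

### E.4 Conclusion of the proof

An epoch starts from a point $x$ and a number $D$ with $\mathbb EV(x)\le D^2$. Start a new log with $z=(x,\tau f(x))$, so that $\|z-z^*\|^2=V(x)$.

In one round, estimate $\tau F(x)$ from $\lceil2S^2(1+\tau^2\sigma_*^2/D^2)\rceil$ sampled clients, or from all $n$ if that is fewer. The error satisfies $\|r\|_2\le D/S$. The server now holds $(M_0^r,z)$, and by Lemma B.1, $\||z|_S\|_2\le\nu:=2D/S$.

Compute $w=\mathrm{Prox}_{S,4}(M_0^r,z)$ with $\zeta=\delta^{3+2L}\nu$. Then $w$ is the first component of $z'=(I+SM_0^r)^{-1}(z+e)$, with $e$ as in (8). Hence
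$$v:=\frac{z+e-z'}S-(r,0)\in M_0(z'),\qquad\|v\|_2\le2\nu+\|r\|_2\le\frac{5D}S.$$
Lemma B.2 gives $\mathbb EV(w)\le D^2/4$. Discard the log and start the next epoch from $w$ and $D/2$.

Starting with $D^2=V_0$, at most $\Lambda$ epochs are needed, each of $O(\sqrt\kappa)$ expected rounds. Their initial estimates use $O(\min\{n\Lambda,\ \kappa\Lambda+\sigma_*^2/(\mu^2\epsilon)\})$ contacts in total. Adding the contacts from Section E.3 proves Theorem 4.1. ∎
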